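# Sharp Iteration Bounds for Riemannian Trust-Region Newton Methods with and without Backtracking on Self-Concordant Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much can be gained by backtracking along a rejected trust-region step instead of re-solving the subproblem. We consider self-concordant functions on complete Riemannian manifolds, exact Hessians, geodesic steps, and subproblems solved exactly or by truncated conjugate gradients with zero residual tolerance. The initial radius is 1, the initial optimality gap is at most $V$, and the initial Hessian has its spectrum in $[1,\kappa]$. For large $V$, the classical trust-region method needs $\Theta(V^2+V\log\kappa)$ iterations in the worst case to reduce the gap to 1. The backtracking method RTR-LS of Yuan and Yan, with geometric radius expansion, has the same worst case under either of its radius rules. The lower bounds are attained by smooth strongly convex functions of two variables. If backtracking is combined with a sufficient decrease test and a fixed contraction factor for the radius, the worst case drops to $\Theta(V)$, independently of $\kappa$. Returning to re-solving, to simple decrease, or to a radius reset to the step length restores the larger bound.

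**Keywords:** Riemannian optimization; trust-region method; line search; self-concordance; worst-case complexity

**MSC:** 90C30; 90C25; 90C60

## 1. Introduction

We study the number of trust-region subproblems needed to solve

$$\min_{x\in\mathcal M} f(x), \tag{1}$$

where $f$ is a smooth function on a complete Riemannian manifold $\mathcal M$.

When the classical Riemannian trust-region method (RTR) [1] rejects a step, it shrinks the radius and solves another subproblem. Nocedal and Y. Yuan [2] proposed, in Euclidean space, to backtrack along the rejected step. J. Yuan and Yan [3] extended this method to manifolds under the name RTR-LS. They proved $\liminf_k\|\operatorname{grad}f(x_k)\|=0$ and reported numerical savings. They left open how the cost of backtracking compares with the subproblems it saves, and whether their radius update contracts more than necessary.

Existing complexity results do not settle these questions. Trust-region Newton methods can need essentially $\varepsilon^{-2}$ iterations on nonconvex problems [4], but those examples contain no rejected step. The same holds for the recent lower bounds of Jiang, Marumo, Jiang and Takeda [5] on adaptive radius rules. Rieussec and Bastin [6] obtain a common $O(\varepsilon^{-2})$ bound for many radius rules. Sirotenko [7] proves upper bounds for the classical method on convex functions with Hölder continuous Hessians.

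Self-concordant functions provide a sharper test. If the initial gap is at most $V$, the damped Newton method reaches accuracy $\varepsilon$ in $O(V+\log\log(1/\varepsilon))$ iterations, whatever the conditioning. This holds in Euclidean space [8,9] and on manifolds [10]. (Path-following schemes, which we do not consider, can improve the dependence on $V$ [11].) We ask which trust-region methods keep the bound of the damped Newton method.

Throughout, we use the exact Hessian and the exponential map. Subproblems are solved exactly or by truncated conjugate gradients (TCG) with zero residual tolerance. The radius starts at 1, has no cap, and expands geometrically after good boundary steps. The initial Hessian has its spectrum in $[1,\kappa]$. For self-concordant $f$, our contributions are as follows:

1. For large $V$, we construct functions on $\mathbb R^2$ on which RTR and RTR-LS need $\Omega(V^2+V\log\kappa)$ iterations to reduce the gap to 1 (Theorem 3). We prove a matching upper bound on every complete manifold (Theorem 2). Thus RTR-LS, as formulated in [3], does not improve the order of the worst case.
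2. We show that backtracking with a sufficient decrease test and a fixed contraction factor needs only $O(V)$ subproblems and function evaluations for the same task (Theorem 1). This order is sharp, so the ratio of the two worst cases is $\Theta(V+\log\kappa)$.
3. We show that resetting the radius to the length of the backtracked step is too aggressive. It forces the larger bound even when sufficient decrease is required (Theorem 3, case (C)).

To our knowledge, these are the first matching upper and lower bounds for these methods on self-concordant functions. The examples are local perturbations of $-\log u+v^2/2$. Progress in $u$ requires a radius comparable to $u$, and each perturbation makes the radius collapse to a constant. A collapse uses up only $O(1)$ of the gap, while the recovery takes $\Omega(\log u)$ iterations.

## 2. Preliminaries

Let $\mathcal M$ be connected, complete and finite-dimensional, with Riemannian norm $\|\cdot\|$. By the Hopf–Rinow theorem, each map $\operatorname{Exp}_x$ is onto. Suppose that $\operatorname{Hess}f$ is positive definite everywhere. The *local norm* and the *Newton decrement* are

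$$|d|_x=\langle \operatorname{Hess}f(x)[d],d\rangle^{1/2},\qquad \lambda(x)=\max_{|d|_x\le1}\langle\operatorname{grad}f(x),d\rangle .$$

The Newton step $d^N=-\operatorname{Hess}f(x)^{-1}\operatorname{grad}f(x)$ satisfies $|d^N|_x=\lambda(x)$.

**Definition 1** ([10]). *A smooth function $f:\mathcal M\to\mathbb R$ with positive definite Hessian is self-concordant if its third covariant derivative satisfies*

$$|\nabla^3f(x)[\zeta_1,\zeta_2,\zeta_3]|\le2\,|\zeta_1|_x|\zeta_2|_x|\zeta_3|_x \tag{2}$$

*for all $x\in\mathcal M$ and $\zeta_1,\zeta_2,\zeta_3\in T_x\mathcal M$.*

The following estimates are standard [8,10].

**Proposition 1.** *Let $f$ be self-concordant, $g=\operatorname{grad}f(x)$, $y=\operatorname{Exp}_x(d)$ and $r=|d|_x$. Then*

$$f(y)\le f(x)+\langle g,d\rangle+\tfrac12r^2+r^3\qquad\text{if } r\le\tfrac12, \tag{3}$$

$$f(y)\ge f(x)+\langle g,d\rangle+\beta r-\beta^2\qquad\text{for all }\beta\in[0,\tfrac12]. \tag{4}$$

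*If $r<1$, parallel transport along $t\mapsto\operatorname{Exp}_x(td)$ from $x$ to $y$ multiplies local norms by factors in $[1-r,(1-r)^{-1}]$. If $d=d^N$ and $\lambda(x)<1$, then*

$$\lambda(y)\le\lambda(x)^2/(1-\lambda(x))^2. \tag{5}$$

**Proof.** Let $r(t)$ be the local norm of the velocity of the geodesic. The second derivative of $f$ along the geodesic is $r(t)^2$, and (2) gives $|r'(t)|\le r(t)^2$. Hence

$$r(t)\ge\frac r{1+tr}\quad(t\ge0),\qquad r(t)\le\frac r{1-tr}\quad(0\le tr<1). \tag{6}$$

Integrating twice shows that $f(y)-f(x)-\langle g,d\rangle$ is at least $r-\log(1+r)$ and, for $r<1$, at most $-r-\log(1-r)$. The upper estimate gives (3). The lower one gives (4), because $r-\log(1+r)-\beta r\ge\beta+\log(1-\beta)\ge-\beta^2$.

By (2), the logarithmic derivative of the local norm of a parallel field has absolute value at most $r(t)$. Integrating gives the statement on transport. Inequality (5) is [10, Theorem 1.2]. □

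Suppose that $f^*=\inf f$ is finite, and write $\delta(x)=f(x)-f^*$. By (3), a step of local norm $\tau\le1/2$ in the Newton direction decreases $f$ by at least $\tau\lambda(x)-\tau^2$. Together with (4) for $\beta=\lambda(x)$, this gives

$$\delta(x)\ge\tau\lambda(x)-\tau^2\quad(0\le\tau\le\tfrac12),\qquad\quad \delta(x)\le\lambda(x)^2\quad\text{if }\lambda(x)\le\tfrac12. \tag{7}$$

## 3. Trust-Region Methods with and without Backtracking

Let $g_k=\operatorname{grad}f(x_k)$. The trial step $d_k$ is computed from the subproblem

$$\min_{d\in T_{x_k}\mathcal M}\ \phi_k(d)=\langle g_k,d\rangle+\tfrac12|d|_{x_k}^2\qquad\text{s.t. }\|d\|\le\Delta_k. \tag{8}$$

We allow two solvers. The first returns the exact minimizer. The second is TCG [12], which follows the polygonal conjugate gradient path from 0 until it reaches the boundary or the Newton step. For $0<t\le1$, put

$$\rho_k(t)=\frac{f(x_k)-f(\operatorname{Exp}_{x_k}(td_k))}{-\phi_k(td_k)},\qquad\rho_k=\rho_k(1),\qquad r_k=|d_k|_{x_k}.$$

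---

**Algorithm 1** Trust-region Newton framework

Choose $0\le\eta<\theta<1$, $\ 0<c_2<c_3<1<c_0\le c_1$ and $0<\alpha_1\le\alpha_2<1$. Set $q=\max\{c_3,\alpha_2\}$ and $\Delta_0=1$. For $k=0,1,\dots$, while $g_k\ne0$:

1. Compute $d_k$ from (8) and set $t_k=1$.
2. If $\rho_k>\eta$, accept the step: $x_{k+1}=\operatorname{Exp}_{x_k}(d_k)$.
3. Otherwise reject it and do one of the following.
   - *Re-solve:* set $x_{k+1}=x_k$.
   - *Backtrack:* multiply $t_k$ by factors from $[\alpha_1,\alpha_2]$ until $\rho_k(t_k)>\eta$, and set $x_{k+1}=\operatorname{Exp}_{x_k}(t_kd_k)$.
4. Choose

$$\Delta_{k+1}\in\begin{cases}\{\Delta_k\},&\text{if }\rho_k\ge\theta\text{ and }\|d_k\|<\Delta_k,\\ [c_0\Delta_k,\ c_1\Delta_k],&\text{if }\rho_k\ge\theta\text{ and }\|d_k\|=\Delta_k,\\ [c_2t_k\|d_k\|,\ q\Delta_k],&\text{if }\rho_k<\theta.\end{cases} \tag{9}$$

---

In the three cases of (9), we call the iteration *interior*, *expanding* and *contracting*, respectively.

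A *variant* of Algorithm 1 fixes the parameters, the solver, and a deterministic rule for the remaining choices. The rule may use values, gradients and Hessians at all points where $f$ has been evaluated. Unless stated otherwise, constants depend only on the parameters.

RTR always re-solves. RTR-LS [3] has $\eta=0$, always backtracks, and then takes $\Delta_{k+1}\in\{t_k\|d_k\|,\,c_3\Delta_k\}$. The framework in [3] also permits a radius that never grows, which we exclude by requiring $c_0>1$.

**Definition 2.** *A variant is conservative if $\eta>0$, it backtracks after every rejection, and $\Delta_{k+1}\ge c_2t_k\Delta_k$ at every contracting iteration.*

The last requirement holds for the rule $\Delta_{k+1}=c_3\Delta_k$. It differs from the lower limit in (9) only in having $\Delta_k$ in place of $\|d_k\|$.

**Lemma 1.** *Both solvers have the following properties.*

1. *$d_k=d_k^N$ if $\|d_k^N\|\le\Delta_k$, and $\|d_k\|=\Delta_k$ otherwise.*
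2. *$-\phi_k(d_k)\ge-\frac12\phi_k(d)$ whenever $\|d\|\le\Delta_k$.*
3. *$r_k\le\lambda(x_k)$, and $-\phi_k(td_k)\ge\frac12tr_k^2$ for $0<t\le1$.*

**Proof.** The first two properties are clear for the exact solver. For TCG, the first follows from Steihaug's theorem that the norm increases strictly along the path [12]. The second is Y. Yuan's theorem that TCG attains at least half of the optimal decrease of a strictly convex model [13].

The third property follows from $r_k^2\le-\langle g_k,d_k\rangle$, which we now verify. Write $H=\operatorname{Hess}f(x_k)$. The exact solution satisfies $g_k+Hd_k=-\mu d_k$ with $\mu\ge0$, which gives the inequality. For TCG, write $d_k=d^j+\tau p_j$, where $d^j$ is an inner iterate, $p_j$ is the next direction, and $\tau$ lies between 0 and the full step size $\tau_j$. Both $g_k+Hd^j$ and $Hp_j$ are orthogonal to $d^j$. Therefore

$$\langle g_k+Hd_k,d_k\rangle=-\tau(\tau_j-\tau)\langle Hp_j,p_j\rangle\le0.\qquad\square$$

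### The Analysis of Complexity

**Assumption 1.** *The function $f$ is self-concordant and bounded below.*

**Assumption 2.** *For some $V\ge1$ and $\kappa\ge1$, we have $\delta(x_0)\le V$ and $\mathrm{id}\preceq\operatorname{Hess}f(x_0)\preceq\kappa\,\mathrm{id}$.*

The lower bound on the Hessian fixes the scale: the first trust region contains the unit ball of the local norm. For $0<\varepsilon\le1$, let

$$N_\varepsilon=\min\{k:\delta(x_k)\le\varepsilon\},\qquad\ell_\varepsilon=\log\log(4/\varepsilon).$$

Thus $N_\varepsilon$ counts the subproblems solved. Both assumptions are in force for the rest of this section.

**Lemma 2.** *If $f(x)\le f(x_0)$, then $\lambda(x)\le3V$ and*

$$e^{-20V}\|d\|\le|d|_x\le\sqrt\kappa\,e^{20V}\|d\|\qquad\text{for all }d\in T_x\mathcal M.$$

**Proof.** The first claim is (7) with $\tau=1/2$.

Starting at $x$, take steps of local norm $1/8$ in the Newton direction while $\lambda\ge1/4$. Each decreases $f$ by at least $1/64$. After at most $64V$ steps we reach a point $y$ with $\lambda(y)<1/4$. By (4) with $\beta=1/2$, the function $f\circ\operatorname{Exp}_y$ is coercive. So $f$ has a minimizer $x^*=\operatorname{Exp}_y(\zeta)$, which is unique by strict convexity along geodesics.

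Let $r=|\zeta|_y$. The derivative of $f$ along this last geodesic vanishes at $x^*$, so (6) gives $0\ge-r/4+r^2/(1+r)$. Hence $r\le1/3$. By Proposition 1, parallel transport along the broken geodesic from $x$ to $x^*$ changes local norms by a factor of at most $\frac32(\frac87)^{64V}\le e^{10V}$. The same is true from $x_0$ to $x^*$. Parallel transport preserves $\|\cdot\|$, so Assumption 2 gives the result. □

**Lemma 3.** *Let $\sigma=\alpha_1(1-\theta)/2$. Every variant has the following properties.*

1. *If $0<t\le1$ and $tr_k\le(1-\theta)/2$, then $\rho_k(t)\ge\theta$. In particular, backtracking terminates.*
2. *At a contracting iteration, $t_kr_k\ge\sigma$.*
3. *For all $k$, $\ c_2\sigma\kappa^{-1/2}e^{-20V}\le\Delta_k\le3c_1Ve^{20V}$.*
4. *There are $O(V+\ell_\varepsilon)$ interior iterations with $\delta(x_k)>\varepsilon$.*

**Proof.** (1) By (3) and Lemma 1, $1-\rho_k(t)\le(tr_k)^3/(\frac12tr_k^2)\le2tr_k$.

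(2) If $t_k=1$, apply part 1 to $t=1$. Otherwise apply it to the last rejected value of $t$, which is at most $t_k/\alpha_1$.

(3) A contraction leaves $\Delta_{k+1}\ge c_2t_k\|d_k\|$, so part 2 and Lemma 2 give the lower bound. At an expansion, $\Delta_k=\|d_k\|\le e^{20V}r_k\le3Ve^{20V}$, which gives the upper bound.

(4) An interior iteration takes the Newton step and decreases $f$ by at least $\theta\lambda(x_k)^2/2$. By (7), $\lambda^2\ge\min\{1/4,\delta\}$. So at most $2^{10}V/\theta$ interior iterations have $\delta(x_k)\ge2^{-9}$.

If $\delta(x_k)<2^{-9}$, then (7) with $\tau=\min\{\lambda(x_k),1\}/2$ gives $\lambda(x_k)^2\le4\delta(x_k)$. By (5), $\lambda(x_{k+1})\le16\delta(x_k)$, and (7) yields $2^8\delta(x_{k+1})\le(2^8\delta(x_k))^2$. No iteration increases $\delta$, so $O(1+\ell_\varepsilon)$ further interior iterations suffice. □

**Theorem 1.** *Under Assumptions 1 and 2, every conservative variant satisfies*

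$$N_\varepsilon=O(V+\ell_\varepsilon).$$

*All of its backtracking searches together use $O(V)$ additional function evaluations. Neither bound depends on $\kappa$.*

**Proof.** Let $\mathcal C$ be the set of contracting iterations. For $k\in\mathcal C$, Lemmas 1 and 3 give

$$f(x_k)-f(x_{k+1})\ge\tfrac12\eta t_kr_k^2\ge\frac{\eta\sigma^2}{2t_k}.$$

Hence $\sum_{k\in\mathcal C}1/t_k\le2V/(\eta\sigma^2)$. It follows that both $|\mathcal C|$ and $\sum_{k\in\mathcal C}\log(1/t_k)$ are $O(V)$. Iteration $k$ backtracks at most $\log(1/t_k)/\log(1/\alpha_2)$ times, which proves the bound on function evaluations.

Suppose that $E$ expansions occur before iteration $n$. By Definition 2 and Lemma 3(3),

$$c_0^{E}\prod_{k\in\mathcal C}(c_2t_k)\le\Delta_n\le3c_1Ve^{20V}.$$

Taking logarithms gives $E=O(V)$. Lemma 3(4) counts the remaining iterations. □

In other variants a contraction may bring little or no decrease. However, the end of a run of contractions always brings a fixed decrease.

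**Lemma 4.** *Let $b=\theta\sigma^2/4$. In any variant, if iteration $k$ is contracting and iteration $k+1$ is interior or expanding, then $f(x_k)-f(x_{k+2})\ge\theta c_2b/4$.*

**Proof.** We may assume that $f(x_{k+1})>f(x_k)-b$. Put $t=\sigma/r_k\le t_k$ and $y=\operatorname{Exp}_{x_k}(td_k)$. By Lemmas 1 and 3,

$$f(y)\le f(x_k)-\tfrac12\theta tr_k^2\le f(x_k)-2b<f(x_{k+1})-b.$$

Both $y$ and $x_{k+1}$ lie on the geodesic segment from $x_k$ to $\operatorname{Exp}_{x_k}(t_kd_k)$. Hence $y=\operatorname{Exp}_{x_{k+1}}(\zeta)$ with $\|\zeta\|\le t_k\|d_k\|\le\Delta_{k+1}/c_2$.

Let $p=-\langle g_{k+1},\zeta\rangle$. Inequality (4), with $\beta=0$ and with $\beta=\sqrt b$, gives $p\ge b$ and $p\ge\sqrt b\,|\zeta|_{x_{k+1}}$. Therefore $d=(c_2b/p)\zeta$ is feasible at iteration $k+1$, and

$$-\phi_{k+1}(d)\ge c_2b-\tfrac12c_2^2b\ge\tfrac12c_2b.$$

Lemma 1(2) and $\rho_{k+1}\ge\theta$ finish the proof. □

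**Theorem 2.** *Under Assumptions 1 and 2, every variant satisfies*

$$N_\varepsilon=O(V^2+V\log\kappa+\ell_\varepsilon).$$

**Proof.** Split the run into maximal blocks of contracting and of non-contracting iterations. By Lemma 4 there are $O(V)$ blocks. Within a block the radius is monotone. Each contraction multiplies it by at most $q<1$, and each expansion by at least $c_0>1$. By Lemma 3(3), a block therefore contains $O(V+\log\kappa)$ contractions or expansions. Lemma 3(4) counts the interior iterations. □

## 4. Worst-Case Examples

We now show that Theorem 2 is sharp for RTR, for RTR-LS, and for radii tied to the step length.

**Theorem 3.** *Consider a variant of Algorithm 1 with at least one of the following properties:*

- **(A)** *it re-solves after every rejection;*
- **(B)** *it accepts any decrease, that is, $\eta=0$;*
- **(C)** *it takes $\Delta_{k+1}\le\|d_k\|$ after every rejection;*
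- **(D)** *it takes $\Delta_{k+1}\le\|d_k\|$ whenever $\eta<\rho_k<\theta$.*

*There are constants $c,V_0>0$ such that the following holds for all $V\ge V_0$ and $\kappa\ge1$. There are a strongly convex $f\in C^\infty(\mathbb R^2)$ with Lipschitz gradient and a point $x_0$, satisfying Assumptions 1 and 2, for which*

$$N_1\ge c\,(V^2+V\log\kappa).$$

*At least $c(V^2+V\log\kappa)$ of the first $N_1$ steps are accepted. In case (A), the function can be chosen so that at least as many distinct trial steps are also rejected.*

### 4.1. Settings of the Construction

Fix the constants

$$\gamma=\frac{c_0-1}{2c_0}<\frac12,\qquad a=\frac\gamma6,\qquad w=\frac{\sqrt a}4,\qquad R=\frac{w^2}4=\frac a{64}.$$

Choose $u_*\ge6/w$ such that

$$1+\sqrt{2\log u}\le au\qquad\text{for all }u\ge u_*. \tag{10}$$

**The base function.** Given $U\ge4$, take a smooth $\omega:\mathbb R\to[1/4,2U]$ with $0\le\omega'\le1$ and $\omega(u)=u$ on $[1/2,U]$. Define $\psi$ by $\psi''=\omega^{-2}$, $\psi(1)=0$ and $\psi'(1)=-1$. Then $\psi=-\log u$ on $[1/2,U]$, and $|\psi'''|\le2(\psi'')^{3/2}$. Hence

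$$F_0(u,v)=\psi(u)+\tfrac12v^2$$

is self-concordant and strongly convex, with Lipschitz gradient. Since $\psi'(U)=-1/U$ and $\psi''\ge1/(4U^2)$, its minimizer has $u>U$, and

$$-\log U-2\le\min F_0\le-\log U. \tag{11}$$

At a point $(u,v)$ with $1\le u\le U/2$, the gradient is $g=(-1/u,v)$ and the Hessian is $H=\operatorname{diag}(u^{-2},1)$. The Newton step is $(u,-v)$. For any radius $\Delta$, both solvers return a step $d=(d_u,d_v)$ with

$$0<d_u\le u,\qquad|d_v|\le\sqrt{1+v^2},\qquad\|d\|\ge\min\{\Delta,u\},\qquad\rho\ge1. \tag{12}$$

Indeed, the exact step has $d_u=u^{-1}/(u^{-2}+\mu)$ with $\mu\ge0$. The TCG path goes from 0 to $-\tau g$ and then to the Newton step, where $\tau=\|g\|^2/g^\top Hg\le u^2$. This proves the first assertion. The next two follow from Lemma 1. The last follows from $-\log(1+s)\le-s+s^2/2$ for $s\ge0$.

In particular, run any variant on $F_0$ from $(1,0)$, with $U=e^{V-2}$ and $V\ge4$. Each step at most doubles $u$, and the gap exceeds 1 while $u\le U/4$. Therefore

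$$N_1\ge\log_2(U/4)\ge V-4, \tag{13}$$

so the dependence on $V$ in Theorem 1 is sharp.

**Patches.** Near a point $(\bar u,\bar v)$ with $1\le\bar u\le U/4$, we use *local coordinates* $(s,v)$, where $u=\bar u(1+s)$. In these coordinates,

$$F_0+\log\bar u=G(s,v):=-\log(1+s)+\tfrac12v^2.$$

The *patch* at $(\bar u,\bar v)$ is the disc $s^2+(v-\bar v)^2\le R^2$. We call a smooth function $P$ on this disc *$L$-regular* if $L^{-1}I\preceq\nabla^2P\preceq LI$ and $\|\nabla^3P\|\le L$ there. The function $G$ is 3-regular. The next lemma uses the standard logarithmic cutoff.

**Lemma 5.** *For each $L\ge3$ there are $L'\ge3$ and $R'\in(0,R)$, depending only on $L$ and $R$, with the following property. Let $P$ be $L$-regular, with the same value and gradient as $G$ at the center of the patch. Then some $L'$-regular function $\tilde G$ equals $P$ within distance $R'$ of the center and equals $G$ near the boundary.*

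**Proof.** Let $y$ be the displacement from the center and let $E=P-G$. Then $|E|\le L\|y\|^2$ and $\|\nabla E\|\le L\|y\|$. Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. For $T\ge1$, put

$$\chi(y)=\chi_0\big(T^{-1}\log(R/\|y\|)\big),\qquad\chi(0)=1,\qquad\tilde G=G+\chi E.$$

For $i=1,2$, we have $\|\nabla^i\chi\|\le C/(T\|y\|^i)$ with an absolute constant $C$. Thus $\nabla^2\tilde G$ differs from $(1-\chi)\nabla^2G+\chi\nabla^2P$ by at most $3CL/T$ in norm. Choose $T$ so that this is at most $1/(2L)$, and put $R'=Re^{-2T}$. Then $\nabla^2\tilde G\succeq I/(2L)$. With $T$ fixed, the second and third derivatives of $\tilde G$ are bounded in terms of $L$ and $R$. □

To *install* $P$ at $(\bar u,\bar v)$ means to replace $F_0$ by $\tilde G-\log\bar u$ on the patch. Newton steps are affine invariant, so we may compute them in local coordinates. Radii and step lengths always refer to the coordinates $(u,v)$.

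### 4.2. Patches That Collapse the Radius

For $u_*\le\xi\le U/4$, a *trap at $\xi$* consists of a patch at $(\xi,w)$ and an *entry point* $(\xi,\hat v)$. In case (B) it also contains the mirror image of the patch under $v\mapsto-v$. The mirror image of a whole trap is again called a trap.

**Lemma 6.** *In each of the cases (A)–(D), the installed function $P$ and the number $\hat v\in[w,2w]$ can be chosen independently of $\xi$ and $U$ so that the following holds. Let $F$ be obtained from $F_0$ by installing disjoint patches, of which only those of the trap meet $\{u\ge\xi\}$. Then*

$$0\le F(\xi,\hat v)+\log\xi\le a/4. \tag{14}$$

*If the method arrives at the entry point, then after finitely many iterations, with all iterates on the line $u=\xi$, its radius is at most 18.*

We prove the lemma case by case. Each $P$ below has positive definite Hessian on the patch. It also has value $w^2/2$ and gradient $(-1,w)$ at $(0,w)$, so Lemma 5 applies. When $\hat v=w$, (14) is immediate from $a/4=4w^2$.

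#### 4.2.1. Re-Solving: Case (A)

Let $h=w/6$, let $P$ be the quadratic with Hessian $\operatorname{diag}(1,h)$, and let $\hat v=w$. At the entry point,

$$g=(-1/\xi,\,w),\qquad H=\operatorname{diag}(\xi^{-2},h),\qquad d^N=(\xi,-6),$$

and $1/\xi\le h$. We claim that for $\Delta\ge18$, both solvers give $0<d_u\le\xi$ and $d_v\le-3$.

The exact step is $\big(\xi^{-1}/(\xi^{-2}+\mu),\,-w/(h+\mu)\big)$. If $\mu\ge h$, its length is at most 4, although $\mu>0$ requires length $\Delta$. So $\mu<h$, which gives the claim.

For TCG, the first inner iterate is $-\tau g$ with $\tau=\|g\|^2/g^\top Hg$. Here $1/h\le\tau\le\min\{2/h,\xi^2\}$, so its length is at most $2\sqrt2\,w/h<18$. The returned step therefore lies on the segment from $-\tau g$ to $d^N$. Both endpoints satisfy the claim.

At the trial point, $F\ge-\log(2\xi)+(3-w)^2/2>F(\xi,w)$. Thus the step is rejected as long as $\Delta\ge18$. Each rejection multiplies the radius by at most $q$, which proves the lemma in this case.

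By (9) and Lemma 1(1), each trial step is at least $c_2$ times as long as the preceding one. If the radius on entry is at least $a\xi$, the number of distinct rejected steps is therefore at least

$$\frac{\log(a\xi/18)}{\log(1/c_2)}. \tag{15}$$

#### 4.2.2. Simple Decrease: Case (B)

In the remaining cases we take

$$P(s,v)=\Phi(v-s/w)+\tfrac12s^2,\qquad\Phi(w)=\tfrac12w^2,\quad\Phi'(w)=w,\quad\Phi''>0. \tag{16}$$

On the patch, the argument of $\Phi$ lies in $[w/2,3w/2]$. The function $P$ is separable in the variables $s$ and $v-s/w$. Its Newton step at $(0,v)$ is therefore $(0,-\Phi'(v)/\Phi''(v))$.

Y. Yuan [14] showed that a simple decrease test lets a trust-region method nearly cycle. We use a convex, temporary version of this behavior. Let

$$\Phi'(t)=w\Big(\frac{3t+w}{4w}\Big)^{2/3},\qquad\text{so that}\qquad\frac{\Phi'(t)}{\Phi''(t)}=\frac{3t+w}2 .$$

Choose $0<\tau_0<\min\{R',\theta w\}$, with $R'$ given by Lemma 5 for this $P$, and put $\hat v=w+\tau_0$. On $[w,2w]$ we have $w\le\Phi'\le2w$. Thus $w^2/2\le\Phi(\hat v)\le5w^2/2$, and (14) holds.

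For $0<\tau\le\tau_0$, the Newton step leads from $(\xi,\pm(w+\tau))$ to $(\xi,\mp(w+\tau/2))$ and has length less than 1. The predicted decrease is at least $w^2$, and the actual decrease lies in $(0,w\tau]$. Hence $0<\rho\le\tau/w<\theta$. Since $\eta=0$, the step is accepted, and the iteration is contracting. This repeats as long as $\Delta\ge1$.

#### 4.2.3. Radii Tied to the Step Length: Cases (C) and (D)

Put $\bar\rho=0$ in case (C) and $\bar\rho=(\eta+\theta)/2$ in case (D). Use (16) with constant $\Phi''=1/(2-\bar\rho)$, and let $\hat v=w$.

If $\Delta>18$, the trial step at the entry point is the Newton step $(0,-(2-\bar\rho)w)$. It ends outside the patch. The predicted decrease is $(2-\bar\rho)w^2/2$ and the actual decrease is $\bar\rho(2-\bar\rho)w^2/2$, so $\rho=\bar\rho$. The next iterate lies on $u=\xi$, and by hypothesis the next radius is at most $\|d\|\le2w$. This completes the proof of Lemma 6. □

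### 4.3. Proof of Theorem 3

We run the method, wait for a long step, and modify the function near the end of that step. A similar splicing device is used for nonconvex lower bounds in [5]. Here it is repeated $\Omega(V)$ times while preserving self-concordance. We use the traps of Lemma 6 together with *steering patches*, which send the method to an entry point.

**Step 1: Steering patches.** Let $z=(\bar u,\bar v)$ with $\bar v\ge0$. (For $\bar v<0$, reflect both the steering patch and the trap.) In local coordinates, put

$$g=(-1,\bar v),\qquad\zeta=(a,\hat v-\bar v),\qquad m=-g^\top\zeta=a+\bar v^2-\bar v\hat v.$$

Since $\hat v^2\le a/4$, we have

$$\tfrac12(a+\bar v^2)\le m\le a+\bar v^2,\qquad\|\zeta\|^2\le a+\bar v^2.$$

Consider the BFGS update of the identity,

$$Q=I-\frac{\zeta\zeta^\top}{\|\zeta\|^2}+\frac{gg^\top}m .$$

It satisfies $Q\zeta=-g$, $\ \operatorname{tr}Q=1+\|g\|^2/m\le3/a$ and $\det Q=m/\|\zeta\|^2\ge1/2$. Its eigenvalues therefore lie in $[a/6,3/a]$, whatever the value of $\bar v$.

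At $z$, install the quadratic with Hessian $Q$ that matches the value and gradient of $G$. Place a trap at $\xi=(1+a)\bar u$. These patches are disjoint because $1+R<(1-R)(1+a)$.

The Newton step from $z$ ends at the entry point $\hat z=(\xi,\hat v)$, and its predicted decrease is $m/2$. By (14),

$$F(z)-F(\hat z)\ge\log(1+a)+\tfrac12\bar v^2-\tfrac14a\ge\tfrac12(a+\bar v^2).$$

So this step has $\rho\ge1$. Moreover, convexity gives

$$F\ge F(z)-R\sqrt{1+\bar v^2}>F(\hat z)\qquad\text{on the steering patch.} \tag{17}$$

**Step 2: Scaling.** By Lemma 5, all patches are $L'$-regular for one constant $L'$. Put

$$M=(L')^5,\qquad K=3+L'(2+L'),\qquad z_0=(\sqrt\kappa,0),\qquad U=\sqrt\kappa\,e^{V/M-2}.$$

Let $F$ be obtained from $F_0$ by installing finitely many disjoint patches in $\{\sqrt\kappa<u<U\}$. Then $F$ is smooth and strongly convex with Lipschitz gradient, and it has the same minimizer and minimum as $F_0$. It satisfies the affine invariant inequality (2) with $(L')^{5/2}$ in place of 2. Define

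$$f(x)=MF(\nu x),\qquad\nu=\sqrt{\kappa/M},\qquad x_0=z_0/\nu.$$

Then $f$ is self-concordant, $\nabla^2f(x_0)=\operatorname{diag}(1,\kappa)$, and $\delta(x_0)\le V$ by (11).

The substitution $z=\nu x$ multiplies steps and radii by $\nu$ and preserves all ratios. We may therefore regard the run on $f$ as a run on $F$ from $z_0$, with initial radius $\nu$.

In a trap patch at $\xi$, the gradient in local coordinates has norm at most $2+L'$. By Lemma 1(1), every trial step from such a patch satisfies

$$\|d\|\le\|d^N\|\le L'(2+L')\,\xi. \tag{18}$$

**Step 3: Placing the traps.** Let $\xi_0=u_*\sqrt\kappa$, and let $J$ be the largest integer with $(9K)^J\xi_0\le U/4$. Then $J=\Theta(V)$ for large $V$, independently of $\kappa$. For $j=0,\dots,J$, we construct a function $F_j$, a number $\xi_j\in[3^j\xi_0,(9K)^j\xi_0]$, and an iterate $\hat z_j$ of the run on $F_j$ such that:

- (i) the centers of all patches of $F_j$ have $u\le\xi_j$;
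- (ii) all points evaluated up to the arrival at $\hat z_j$ have $u\le\xi_j$;
- (iii) $F_j>F_j(\hat z_j)$ on all steering patches.

These conditions hold for $j=0$ with $\hat z_0=z_0$. Suppose that they hold for some $j<J$. Write $\xi=\xi_j$ and continue the run on $F_j$.

By (iii), no later iterate lies in a steering patch. An iterate outside the patches has $F_0\le F_0(z_0)\le0$. It therefore has $u\ge1$, and also $v^2\le2\log u$ if $u\le U$.

By (18) and the first assertion of (12), every trial point generated from an iterate with $u\le(1+R)\xi$ has $u\le K\xi$. This includes the points tried during backtracking. From an iterate with $(1+R)\xi<u\le U/2$, the step moves to the right, where there are no patches, so all of (12) applies.

By Theorem 2, the iterates approach the minimizer, which has $u>U$. Hence there is a first iterate $z_i=(u_i,v_i)$ with $u_i>K\xi$. It has $u_i\le2K\xi$ and lies to the right of all points evaluated before it.

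Starting from $z_i$, wait for the first iterate with $\Delta\ge\gamma u$. Until then, every iteration is expanding, by (12). If iterations $i,\dots,n$ all have $\Delta<\gamma u$, then

$$u_{n+1}-u_i\le\sum_{k=i}^n\Delta_k\le\frac{c_0}{c_0-1}\Delta_n<\tfrac12u_{n+1}.$$

By induction, $u$ stays below $2u_i\le4K\xi<U/2$ while the radius grows geometrically. So the awaited iterate $(u,v)$ exists, and $K\xi<u\le4K\xi$.

By (10) and (12), its step has $d_u\ge\gamma u-\sqrt{1+2\log u}\ge\gamma u/2$. The next iterate $z=(\bar u,\bar v)$ therefore satisfies

$$(1+\gamma/2)\,u\le\bar u\le2u.$$

In particular, $(1-R)\bar u>u$. The patch at $z$ thus lies to the right of all earlier patches and all points evaluated before $z$.

Obtain $F_{j+1}$ by installing a steering patch at $z$ and its trap at

$$\xi_{j+1}=(1+a)\bar u\in[3\xi,\,9K\xi].$$

The variant is deterministic and the value at $z$ is unchanged. So the run on $F_{j+1}$ reaches $z$ through the same steps. Its radius at $z$ is at least $\gamma u\ge3a\bar u$. By (10), the Newton step from $z$ has length at most $a\bar u+|\bar v|+1\le2a\bar u$.

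By Step 1, the method takes this step and arrives at the entry point $\hat z_{j+1}$. Its radius there is at least $3a\bar u\ge a\xi_{j+1}$. Conditions (i) and (ii) hold by construction, and (iii) follows from (17) and the monotonicity of the function values.

**Step 4: Counting.** Take $F=F_J$. By (11) and (14),

$$F(\hat z_J)\ge-\log\xi_J\ge\min F+\log4.$$

Hence $\delta(x_k)>1$ up to and including the arrival at $\hat z_J$.

For $1\le j<J$, Lemma 6 shows that the radius falls to at most 18 in trap $j$. It is at least $a\xi_{j+1}\ge a\xi_j$ on entry to trap $j+1$. The number of expanding iterations before $\hat z_J$ is therefore at least

$$\sum_{j=1}^{J-1}\frac{\log(a\xi_j/18)}{\log c_1}\ \ge\ \frac{J-1}{\log c_1}\Big(\frac J2\log3+\frac12\log\kappa-\log\frac{18}a\Big).$$

For $V\ge V_0$, this is at least $c(V^2+V\log\kappa)$. All these steps are accepted. In case (A), summing (15) gives the same bound for the rejected steps, with $\log(1/c_2)$ in place of $\log c_1$. □

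**Remark 1.** The size of $\nu$ was used only to normalize the initial Hessian. With a larger $\nu$, the construction gives the same count while the entire initial level set lies inside the first trust region. The slow behavior is therefore not caused by a small initial radius.

Theorems 1–3 and (13) give Table 1.

**Table 1.** Worst-case value of $N_1$ for variants of Algorithm 1 under Assumptions 1 and 2, for $V\ge V_0$ and $\kappa\ge1$.

| After a rejection | Acceptance | Contracted radius | Worst case |
|---|---|---|---|
| Re-solve (RTR) | any $\eta$ | any choice in (9) | $\Theta(V^2+V\log\kappa)$ |
| Backtrack (RTR-LS) | $\eta=0$ | any choice in (9) | $\Theta(V^2+V\log\kappa)$ |
| Backtrack | $\eta>0$ | $t_k\Vert d_k\Vert$ after backtracking | $\Theta(V^2+V\log\kappa)$ |
| Backtrack | $\eta>0$ | $c_2\Vert d_k\Vert$ when $\eta<\rho_k<\theta$ | $\Theta(V^2+V\log\kappa)$ |
| Backtrack | $\eta>0$ | always $c_3\Delta_k$ | $\Theta(V)$ |

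## 5. Conclusions

For trust-region Newton methods on self-concordant functions, we answered the two questions from [3] stated in the Introduction. Backtracking can lower the worst-case number of subproblems from $\Theta(V^2+V\log\kappa)$ to $\Theta(V)$, at a total cost of $O(V)$ extra function values. RTR-LS does not obtain this gain, because simple decrease and the reset of the radius to the step length each suffice to lose it. Requiring sufficient decrease and contracting by a fixed factor removes both obstacles.

Our results count subproblems and do not measure their individual cost. They do not cover the SR1 models used in the experiments of [3], TCG with a positive residual tolerance, or compact manifolds, which carry no strictly convex functions. The lower bounds use functions adapted to the given variant. It remains open whether the same repeated collapse of the radius occurs for logarithmic barriers of linear or semidefinite programs.

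## Abbreviations

| Abbreviation | Meaning |
|---|---|
| RTR | Riemannian trust-region method |
| RTR-LS | Riemannian trust-region method with backtracking line search |
| TCG | Truncated conjugate gradient |
| SR1 | Symmetric rank-one |
| BFGS | Broyden–Fletcher–Goldfarb–Shanno |
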